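# Causal Information Can Take an Exponential Horizon to Pay Off: Exact Regret of Structural Causal Bandits with a Finely Divided Covariate

Claude

*Autonomous unpublished manuscript*

## Abstract

The asymptotic lower bound of Wei, Elahi, Ghasemi and Kocaoglu suggests that a known causal graph can reduce regret far below that of KL-UCB. We study how long the horizon $T$ must be for this to happen when one variable has a large domain. Take any instance with a unique optimal intervention and a parentless covariate that is never intervened on. Split each value of the covariate into $k$ equally likely labels, which have no effect although the graph allows them one. When $k\to\infty$, $\ln k=o(\ln T)$ and $(\ln T)/k\to\lambda\in[0,\infty]$, we show that the least regret among policies that are good uniformly over the model is $(C_\lambda+o(1))\ln T$. The constant solves an allocation program whose constraints are entropic transport costs, and $C_\infty$ is the limit of the known asymptotic constant.

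On a four-node graph with 64 interventions and smallest gap $\Delta$, the asymptotic constant is $O(1)$ and that of KL-UCB is $\Theta(1/\Delta)$. Yet while $\ln T=o(k)$, no such policy improves on KL-UCB by more than a fraction $O(\Delta)$, even if it is designed for that instance. With $n$-bit labels, the delay is doubly exponential in $n$. Between the two regimes the optimal regret is of order $\sqrt{k\ln T}$.

## 1 Introduction

A causal graph lets a decision-maker learn about one intervention from the outcomes of another. With unobserved confounders, Lee and Bareinboim [12] reduced the action space to the possibly optimal minimal intervention sets (POMISs) and ran KL-UCB [9] on what remains. Wei et al. [17] also used the graph to pool observations. Following Graves and Lai [10] and Combes et al. [4], they proved an asymptotic regret lower bound $C(\mathcal P,\mathcal G)\ln T$. They also gave an algorithm with logarithmic regret, whose analysis has an additive term exponential in the domain size $|\Omega(\mathbf V)|$.

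It is natural to seek a guarantee with leading constant $C(\mathcal P,\mathcal G)$ and a mild dependence on the domains. The domains matter because the canonical model in [17] requires finite variables. A patient record or a discretized measurement has very many values, even when there are few interventions. We show that such a guarantee is impossible in general, and we compute what replaces it.

The closest general theory is that of Wagenmaker and Foster [16], whose finite-time lower bounds measure the difficulty of *learning* a good exploration allocation. Our obstruction remains when the instance and its allocation are given in advance and only have to be verified.

Related effects are known in statistics. Adjustment for high-dimensional covariates is hard [14, 18], as is conditional independence testing [3]. High-confidence testing on large alphabets has square-root sample complexity terms [7, 11]. Composite testing exponents can be smaller than the least divergence (see [6]). Abouei et al. [1] examine convex hulls of causal alternatives as a computational relaxation. We borrow Poissonization and random-sign alternatives from distribution testing [13], and a conditioning argument from Csiszár [5].

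Our contributions concern instances in which a parentless covariate, never intervened on, is split into $k$ inert labels.

- For every graph, we prove a regret lower bound $C_\lambda\ln T$ for good policies when $(\ln T)/k\to\lambda$. It is never smaller than the bound of [17].
- We give an allocation matching policy showing that $C_\lambda$ is exact when $\ln k=o(\ln T)$. No continuity or positivity assumption is needed.
- For a four-node graph with its POMIS interventions, we determine $C_\lambda$ up to absolute constants. It follows that a regret bound with any fixed multiple of $C(\mathcal P,\mathcal G)$ as leading constant needs an additive term $\Omega(|\Omega(\mathbf V)|)$.

## 2 Problem Statement and Background

### 2.1 Canonical Structural Causal Model

Let $\mathcal G$ be a causal graph with directed and bidirected edges on finite-valued variables $\mathbf V$. The reward node is $Y\in[0,1]$, and $\mathcal I$ is a finite set of interventions.

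In a canonical structural causal model (SCM) [17, 19], each node has a *response variable*, a random function from its parents' values to its own. The *c-components* are the connected components of the bidirected edges. The response variables of component $j$ have an arbitrary joint law $\mathbf p_j$, and the $n_c$ components are independent. Thus $\theta=(\mathbf p_1,\dots,\mathbf p_{n_c})$ ranges over a product $\Theta$ of simplices, and intervention $s$ has outcome law
$$P^\theta_s(v)=\prod_{j=1}^{n_c} b_{j,s,v}^\top\mathbf p_j \tag{1}$$
for fixed zero-one vectors $b_{j,s,v}$. We write $\mu_s(\theta)$ for its mean reward.

### 2.2 Causal Bandit Problem

In each round the agent selects $s\in\mathcal I$ and observes all of $\mathbf V$. Fix an instance $\mathcal P=\langle P_s\rangle$ with parameter $\theta_0$, means $\mu_s$, best mean $\mu_*$ and gaps $\Delta_s=\mu_*-\mu_s$. The regret is $R_T=\sum_s\Delta_s\mathbb E N_T(s)$, where $N_T(s)$ counts selections of $s$.

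**Assumption 1.** *The instance $\mathcal P$ has a unique optimal intervention $s_*$.*

An *allocation* is a vector $\eta=(\eta_s)_{s\ne s_*}\ge0$, with $\mathrm{cost}(\eta)=\sum_s\eta_s\Delta_s$. The constant $C(\mathcal P,\mathcal G)$ of [17, Theorem 1] is the infimum of this cost subject to $\sum_s\eta_sD(P_s\|P_s^\theta)\ge1$ for every $\theta$ in
$$F=\{\theta:P^\theta_{s_*}=P_{s_*}\}$$
with $\max_s\mu_s(\theta)>\mu_*$. The set $F$ is compact and convex, because by (1) it is the zero set of the nonnegative convex function $D(P_{s_*}\|P^\theta_{s_*})$.

Using rewards alone, KL-UCB has regret at most $(C_{\rm KL}+o(1))\ln T$ [9], where
$$C_{\rm KL}=\sum_{s\ne s_*}\Delta_s/\mathrm{kl}(\mu_s,\mu_*)$$
and $\mathrm{kl}$ is the Bernoulli divergence.

## 3 Refined Covariates and Confusing Mixtures

### 3.1 The Refined Model

**Assumption 2.** *A node $X\ne Y$ has no parents and is set by no intervention in $\mathcal I$. It may have bidirected edges.*

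Keep the graph and the interventions, but let this node take values $(X,W)$ with a *label* $W\in\{1,\dots,k\}$. Call the resulting canonical model $\mathcal M^k$. The true instance becomes $\mathcal P^k$, with $P^k_s(w,v)=P_s(v)/k$. Its gaps and its KL-UCB regret do not depend on $k$.

For each c-component not containing $X$, take the marginal law of the response variables of those nodes that are not children of $X$. Let $\phi(\theta)$ be the list of these marginals. It describes the mechanisms that cannot depend on the label.

**Lemma 1.** *The model $\mathcal M^k$ consists exactly of the tuples $Q_s(w,v)=r_wP_s^{\theta_w}(v)$, where $r$ is a probability vector and $\phi(\theta_1)=\dots=\phi(\theta_k)$.*

**Definition 1 (Confusing Mixture).** *A probability measure $\nu$ on $F$ is confusing if $\phi$ is $\nu$-almost surely constant and $\mathbb E_\nu\mu_b(\theta)>\mu_*$ for some $b\in\mathcal I$. Let $\mathcal A$ be the set of these measures.*

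### 3.2 Information at Scale $\lambda$

For a nonnegative vector $x$, let $\Pi_x$ be the law of independent Poisson variables with means $x_i$. Let $\eta P$ be the vector $(\eta_sP_s(v))_{s\ne s_*,v}$. Define
$$J_0(\eta,\nu)=\sum_s\eta_sD(P_s\,\|\,\mathbb E_\nu P^\theta_s),\qquad J_\infty(\eta,\nu)=\sum_s\eta_s\mathbb E_\nu D(P_s\,\|\,P_s^\theta),$$
with $0\cdot\infty=0$. For $0<\lambda<\infty$, define
$$J_\lambda(\eta,\nu)=\frac1\lambda\inf_\gamma D\big(\gamma\,\big\|\,\nu(d\theta)\,\Pi_{\lambda\eta P^\theta}(dH)\big), \tag{2}$$
where $\gamma$ ranges over joint laws of $(\theta,H)$ with $\theta\sim\nu$ and $H\sim\Pi_{\lambda\eta P}$.

Here $H$ represents the histogram of exploratory observations carrying one label. Problem (2) is an entropic transport problem, which assigns mechanisms to labels so as to explain these histograms as cheaply as possible.

## 4 A Regret Lower Bound

Write $L=\ln T$. All limits are along a sequence of pairs $(k,T)$ with
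$$k\to\infty,\qquad T\to\infty,\qquad L/k\to\lambda\in[0,\infty], \tag{3}$$
while $\mathcal G$, $\mathcal I$ and $\mathcal P$ stay fixed. A policy may depend on $k$, $T$ and even $\mathcal P$.

**Definition 2 (Good Policy).** *A policy is $\delta$-good if, uniformly over instances in $\mathcal M^k$, it selects interventions with gap at least $\delta$ at most $T^{o(1)}$ times in expectation. It is good if it is $\delta$-good for every $\delta>0$.*

This adapts the uniformly good policies of [17] to a growing model. UCB1 is good, since it selects an arm with gap $\Delta_s>0$ at most $8L/\Delta_s^2+5$ times in expectation [2].

**Theorem 1.** *Under Assumptions 1 and 2 and (3), every good policy satisfies*
$$\liminf\frac{R_T(\mathcal P^k)}{\ln T}\ \ge\ C_\lambda:=\inf\{\mathrm{cost}(\eta):J_\lambda(\eta,\nu)\ge1\text{ for all }\nu\in\mathcal A\}.$$

**Proposition 1.** *Under Assumptions 1 and 2,*
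$$C(\mathcal P^k,\mathcal G)\le C_\infty\le C_\lambda\le C_0\le C_{\rm KL}\qquad\text{and}\qquad\lim_{k\to\infty} C(\mathcal P^k,\mathcal G)=C_\infty .$$
*If all children of $X$ lie in its c-component, then $C_\lambda=C(\mathcal P,\mathcal G)$ for every $\lambda$.*

The proofs are in Appendix A. To interpret the bound, note that exploration supplies only $O(L)$ samples. When $L\ll k$, these samples seldom share a label, so they reveal only the average $\mathbb E_\nu P^\theta$. An average of products (1) need not be a product. The observed label therefore acts on these samples like a hidden confounder between c-components.

**Remark 1.** For policies that only guarantee worst-case regret $O(T^a)$ over $\mathcal M^k$, with $a<1$, the same proof gives the bound with constraints $J_\lambda\ge1-a$.

## 5 Poissonized Allocation Matching

The policy estimates the instance, chooses the cheapest experiment that can certify the estimated best intervention, and then commits or falls back to UCB1. Put $\ell=L/k$. Let $\epsilon=L^{-1/10}$ if $\lambda<\infty$, and $\epsilon=L^{-1/10}+\ell^{-1/4}$ if $\lambda=\infty$.

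Given an estimate $\hat P$, a candidate $\hat s$ and $\eta\in[0,L]^{\mathcal I\setminus\{\hat s\}}$, the experiment $\mathrm{Test}(\eta)$ draws fresh samples as follows.

- It selects $\hat s$ for $\lceil k^2L^2\rceil$ rounds, obtaining frequencies $\hat f(w,v)$.
- It selects each other $s$ an independent $\mathrm{Poisson}(\eta_sL)$ number of times. Let $H_w(s,v)$ count the outcomes $(w,v)$ under $s$.

The test accepts if

- **(A)** $\max_{w,v}|k\hat f(w,v)-\hat P_{\hat s}(v)|\le\epsilon$, and
- **(B)** $\Xi\le\epsilon$, where

$$\Xi=\begin{cases}\big\|\frac1L\sum_wH_w-\eta\hat P\big\|_1,&\lambda=0,\\[3pt] \big\|\frac1k\sum_w\delta_{H_w}-\Pi_{\ell\eta\hat P}\big\|_1,&0<\lambda<\infty,\\[3pt] \frac1k\sum_w\|H_w/\ell-\eta\hat P\|_1,&\lambda=\infty.\end{cases}$$

Here $\delta_H$ is a point mass. Call $\eta$ *safe* if the test accepts with probability at most $1/T$ under every instance of $\mathcal M^k$ in which $\hat s$ has gap at least $\delta$. Safety is a property of the known model and of $(\hat P,\hat s)$.

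> **Algorithm 1: Poissonized Allocation Matching**
>
> **Input:** $\mathcal G,\mathcal I,k,T,\lambda$ and $\delta>0$. The algorithm stops when the horizon is reached.
>
> 1. Select each intervention $\lceil\sqrt{L\ln k}\rceil$ times. Ignoring labels, form empirical laws $\hat P$, an empirically best $\hat s$, and empirical gaps.
> 2. Choose a safe $\eta$ whose empirical cost is within $1/L$ of the infimum over safe allocations. Run $\mathrm{Test}(\eta)$.
> 3. If the test accepts, select $\hat s$ from then on. If it rejects, or no allocation is safe, run UCB1 afresh.

## 6 Regret Analysis

**Theorem 2.** *Suppose Assumption 2 and (3) hold, and $\ln k=o(\ln T)$.*

1. *For fixed $\delta>0$, Algorithm 1 is $\delta$-good. For every $\mathcal P$ satisfying Assumption 1 whose nonzero gaps are at least $\delta$, it has $\limsup R_T(\mathcal P^k)/\ln T\le C_\lambda$.*
2. *For every $\mathcal P$ satisfying Assumption 1, letting $\delta\to0$ sufficiently slowly gives a good policy with $R_T(\mathcal P^k)/\ln T\to C_\lambda$.*

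The proof is in Appendix B. The policy in part 1 does not know $\mathcal P$. In part 2, only the rate at which $\delta$ decreases may depend on $\mathcal P$. Thus Theorem 1 cannot be improved for any graph or instance in this range. We make no claim of computational efficiency.

## 7 A Four-Node Instance

Consider the graph
$$X\to Z_1\to Y,\qquad X\to Z_2\to Y,\qquad X\leftrightarrow Y.$$
By the criterion of [12], its POMISs are $\emptyset$, $\{Z_1\}$, $\{Z_2\}$ and $\{Z_1,Z_2\}$. Let $X\in\{1,2,3\}$, $Z_i\in\{0,\pm1,\pm2,\pm3\}$ and $Y\in\{0,1\}$. Let $\mathcal I$ consist of all 64 interventions on POMISs.

Fix $0<\Delta\le1/16$. Let the confounder $U$ be uniform on $\{1,2,3\}$, and let $\sigma_1,\sigma_2$ be independent fair signs. Set $X=U$ and $Z_i=\sigma_iX$. If $Z_1=Z_2=0$, let $Y$ be an independent $\mathrm{Bernoulli}(1/2+\Delta)$ variable. Otherwise let
$$Y=\mathbb 1\{Z_1=Z_2\text{ and }|Z_1|=U\}.$$
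The optimal intervention is $do(Z_1=Z_2=0)$. The empty intervention has mean $1/2$, and the other 62 interventions have means at most $1/3$.

**Theorem 3.** *For this instance and every $\lambda\in[0,\infty]$,*
$$\frac{\psi}{32}\le C_\lambda\le400\,\psi,\qquad\text{where }\psi=\min\Big\{\frac1\Delta,\ \max\{1,\lambda^{-1/2}\}\Big\}.$$
*Moreover, $C_0\ge C_{\rm KL}-186\ge(1-400\Delta)C_{\rm KL}$.*

The proof is in Appendix C. With Theorems 1 and 2, it gives three regimes. All implied constants in the table are absolute.

| Limit of $(\ln T)/k$ | Optimal regret of good policies |
|---|---|
| $0\le\lambda\le\Delta^2$ | $\Theta(\Delta^{-1}\ln T)$, as for KL-UCB |
| $\Delta^2\le\lambda\le1$ | $\Theta(\sqrt{k\ln T})$ |
| $1\le\lambda\le\infty$ | $\Theta(\ln T)$, as in the asymptotic bound |

If the label records $n$ binary attributes, then $k=2^n$. For a fixed small $\Delta$, even halving the KL-UCB constant then requires $T\ge\exp(\Omega_\Delta(2^n))$.

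**Corollary 1.** *For every $K\ge1$ there is a $\Delta>0$ with the following property. Suppose a family of policies is good along every sequence (3) with $0<\lambda<\infty$, and on this instance satisfies*
$$R_T(\mathcal P^k)\le K\,C(\mathcal P^k,\mathcal G)\ln T+c_k\quad\text{for all }k,T.$$
*Then $c_k=\Omega_K(|\Omega(\mathbf V)|)$, where $|\Omega(\mathbf V)|=294k$.*

*Proof.* Take $\Delta=1/(32(400K+1))$ and $T=\lceil e^{\Delta^2k}\rceil$. Then $C_\lambda\ge400K+1$, while $C(\mathcal P^k,\mathcal G)\le C_\infty\le400$. Theorem 1 gives $c_k\ge(1-o(1))\Delta^2k$. ∎

## 8 Conclusion

We determined the regret constant of a structural causal bandit when a parentless covariate, never intervened on, is divided into many inert labels. The constant depends on the ratio of $\ln T$ to the number of labels. Even with fixed interventions and fixed gaps, the asymptotic benefit of the graph can require a horizon exponential in the domain size. Refining variables that have parents, and finding the best additive term uniformly over all instances, remain open.

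## References

[1] A. M. Abouei, M. Shahverdikondori, E. Emamjomeh, and N. Kiyavash. Best arm identification with unknown post-action context distribution. arXiv:2611.33024, 2026.

[2] P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.

[3] C. Canonne, I. Diakonikolas, D. Kane, and A. Stewart. Testing conditional independence of discrete distributions. *STOC*, 2018.

[4] R. Combes, S. Magureanu, and A. Proutiere. Minimal exploration in structured stochastic bandits. *NeurIPS*, 2017.

[5] I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 1984.

[6] R. Degenne and G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.

[7] I. Diakonikolas, T. Gouleakis, J. Peebles, and E. Price. Sample-optimal identity testing with high probability. *ICALP*, 2018.

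[8] P. Dupuis and R. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

[9] A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*, 2011.

[10] T. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 1997.

[11] D. Huang and S. Meyn. Generalized error exponents for small sample universal hypothesis testing. *IEEE Transactions on Information Theory*, 2013.

[12] S. Lee and E. Bareinboim. Structural causal bandits: Where to intervene? *NeurIPS*, 2018.

[13] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.

[14] J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 1997.

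[15] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

[16] A. Wagenmaker and D. Foster. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. *COLT*, 2023.

[17] L. Wei, M. Q. Elahi, M. Ghasemi, and M. Kocaoglu. Approximate allocation matching for structural causal bandits with unobserved confounders. *NeurIPS*, 2023.

[18] Z. Zeng, S. Balakrishnan, Y. Han, and E. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.

[19] J. Zhang, J. Tian, and E. Bareinboim. Partial counterfactual identification from observational and experimental data. *ICML*, 2022.

# Appendices

## A Proof of the Regret Lower Bound

### A.1 Supporting Lemmas

We use the following standard properties of relative entropy [8]. It is jointly convex and weakly lower semicontinuous, and it satisfies the chain rule and data processing. For a law $\rho$ with marginals $\rho_i$, and any $\rho$-integrable $f$,
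$$D\Big(\rho\,\Big\|\bigotimes_i\pi_i\Big)\ge\sum_iD(\rho_i\|\pi_i), \tag{4}$$
$$D(\rho\|\pi)\ge\mathbb E_\rho f-\ln\mathbb E_\pi e^f. \tag{5}$$

Let $d(x\|y)=\sum_i(x_i\ln(x_i/y_i)-x_i+y_i)=D(\Pi_x\|\Pi_y)$. This function is nonnegative, jointly convex, lower semicontinuous and homogeneous of degree one. It satisfies $d(\eta P\|\eta Q)=\sum_s\eta_sD(P_s\|Q_s)$. Optimizing (5) over linear $f$ shows that
$$D(\rho\|\Pi_y)\ge d(x\|y)\quad\text{whenever $\rho$ has finite mean }x. \tag{6}$$

*Proof of Lemma 1.* In the refined model, the response variable of a child of $X$ is a $k$-tuple of original response functions, one for each label.

Given a refined SCM, put $r_w=\Pr(W=w)$. To obtain $\theta_w$, condition on $W=w$ and keep the $w$-th entry of each tuple. The conditioning involves only the component of $X$. Hence the components stay independent, and $\phi(\theta_w)$ does not depend on $w$. If $r_w=0$, copy the parameter of a label with positive probability.

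Conversely, suppose $r$ and $(\theta_w)$ are given. In the component of $X$, draw $W\sim r$ and then draw responses from $\theta_W$, repeating a child's response in every entry of its tuple. In each other component, draw the responses of the non-children from their common marginal. Then, for each $w$, draw the $w$-th entries of the children from the conditional law prescribed by $\theta_w$. ∎

**Lemma 2.** *For $\nu\in\mathcal A$ and $\lambda\in[0,\infty]$:*

- *(a) $J_0\le J_\lambda\le J_\infty$.*
- *(b) $J_\lambda(\eta+\eta',\nu)\ge J_\lambda(\eta,\nu)+J_\lambda(\eta',\nu)$.*
- *(c) If $\mathbb E_\nu\mu_b(\theta)>\mu_*$, then $J_0(\eta,\nu)\ge\eta_b\,\mathrm{kl}(\mu_b,\mu_*)\ge2\eta_b\Delta_b^2$.*

*Proof.* (a) The independent coupling in (2) gives $J_\lambda\le J_\infty$. For any coupling, condition on $\theta$, apply (6), and use the convexity of $d$. This gives $J_\lambda\ge J_0$.

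(b) The two endpoints are linear in $\eta$. Otherwise take a coupling for $\eta+\eta'$, and split each count $H(s,v)$ binomially in the proportions $\eta_s:\eta_s'$. For every $\theta$, this maps $\Pi_{\lambda(\eta+\eta')P^\theta}$ to $\Pi_{\lambda\eta P^\theta}\otimes\Pi_{\lambda\eta'P^\theta}$. The two parts therefore give couplings for $\eta$ and $\eta'$. Apply data processing and (4), conditionally on $\theta$.

(c) Apply data processing to a $\mathrm{Bernoulli}(Y)$ variable, and then Pinsker's inequality. ∎

*Proof of Proposition 1.* Lemma 2(a,c) gives $C_\infty\le C_\lambda\le C_0\le C_{\rm KL}$.

By Lemma 1, an instance agrees with $\mathcal P^k$ under $s_*$ exactly when all $r_w=1/k$ and all $\theta_w\in F$. So $C(\mathcal P^k,\mathcal G)$ is the program for $C_\infty$ with $\nu$ restricted to averages of $k$ point masses. In particular it is at most $C_\infty$.

Take a subsequence realizing $\liminf_k C(\mathcal P^k,\mathcal G)$, along which allocations $\eta^k$ that are optimal to within $1/k$ converge to some $\eta$. For $\nu\in\mathcal A$, let $\nu_k$ be the empirical law of $k$ independent samples from $\nu$. Almost surely $\nu_k\in\mathcal A$ eventually. For any $\kappa>0$, the strong law of large numbers gives
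$$J_\infty(\eta+\kappa\mathbf 1,\nu)=\lim J_\infty(\eta+\kappa\mathbf 1,\nu_k)\ge\liminf J_\infty(\eta^k,\nu_k)\ge1.$$
Letting $\kappa\to0$ gives $C_\infty\le\mathrm{cost}(\eta)$, which proves the convergence.

Finally, suppose all children of $X$ lie in its component. Then $\phi$ fixes every other factor in (1), so $\mathbb E_\nu P^\theta=P^{\bar\theta}$ with $\bar\theta=\mathbb E_\nu\theta\in F$. Every constraint defining $C_0$ is then a constraint defining $C(\mathcal P,\mathcal G)$. Hence $C_0\le C(\mathcal P,\mathcal G)\le C_\infty$. ∎

### A.2 Main Proof of Theorem 1

We use a change of measure in the style of Lai and Robbins [15], with a random alternative. Suppose a good policy has $\liminf R_T/L<c'<C_\lambda$.

**Fixing an allocation.** By Markov's inequality, along a subsequence the event $\sum_s\Delta_sN_T(s)\le c'L$ has probability bounded away from zero. The compact set $\{x\ge0:\mathrm{cost}(x)\le c'\}$ is covered by finitely many boxes $\{x\le\eta'\}$ with $\mathrm{cost}(\eta')<C_\lambda$. So, for one such $\eta'$ and along a further subsequence,
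$$E=\{N_T(s)\le\eta'_sL\text{ for all }s\ne s_*\}$$
has probability at least some $c>0$.

Choose $\eta>\eta'$ coordinatewise with $\mathrm{cost}(\eta)<C_\lambda$. Then $J_\lambda(\eta,\nu)<1$ for some $\nu\in\mathcal A$.

If $\lambda=0$, replace each $\theta$ by $\theta'=(1-t)\theta+t\theta_0$ for a small $t>0$. By (1), $P^{\theta'}\ge(1-t)^{n_c}P^\theta$ and $P^{\theta'}\ge t^{n_c}P$. For small $t$ the new mixture is still confusing and still has $J_0<1$. In this case we may therefore assume $P^\theta\ge t^{n_c}P$ almost surely.

In all cases, fix $b$, $\delta>0$ and $\beta$ with
$$\mathbb E_\nu\mu_b(\theta)>\mu_*+\delta,\qquad J_\lambda(\eta,\nu)<\beta<1.$$

**Removing adaptivity.** Give each intervention an infinite list of independent outcomes, which the policy reads in order. Put $\ell'=\lambda$ if $0<\lambda<\infty$, and $\ell'=L/k$ otherwise. For $s\ne s_*$, reveal the first $M_s$ entries of its list, where the $M_s\sim\mathrm{Poisson}(k\ell'\eta_s)$ are independent. Let $H_w$ be the histogram of revealed entries with label $w$.

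Consider any instance with $r_w=1/k$ and $\theta_w\in F$ for all $w$. Under it, the $H_w$ are independent with laws $\Pi_{\ell'\eta P^{\theta_w}}$. The event
$$E'=E\cap\{M_s\ge\eta'_sL\text{ for all }s\neq s_*\}$$
is determined by the revealed entries, the list of $s_*$, and the policy's random seed. Given $\mathbf H=(H_w)_w$, each revealed list is in uniformly random order. The list of $s_*$ has the same law in all these instances. Hence $q(\mathbf H)=\Pr(E'\mid\mathbf H)$ is the same function for all of them. Under $\mathcal P^k$ we have $\mathbb Eq\ge c-o(1)$, because $k\ell'/L\to1$ and $\eta>\eta'$.

**Coupling mechanisms to histograms.** Let $\Gamma'$ be the law under which the $\theta_w$ are independent samples from $\nu$, and $H_w\sim\Pi_{\ell'\eta P^{\theta_w}}$ independently given them. We construct a law $\Gamma\ll\Gamma'$ under which $\mathbf H$ has its $\mathcal P^k$ distribution and, with probability tending to one,
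$$\text{(i) }\ \frac1k\sum_w\mu_b(\theta_w)\ge\mu_*+\delta,\qquad\text{(ii) }\ \ln\frac{d\Gamma}{d\Gamma'}\le\beta L.$$

*Case $0<\lambda<\infty$.* Take $k$ independent copies of a coupling in (2) with divergence less than $\beta\lambda$. Both statements follow from the law of large numbers.

*Case $\lambda=\infty$.* Draw the $\theta_w$ independently from $\nu$, and independently of $\mathbf H$. Statement (i) is immediate. The log density is
$$\sum_{w,s,v}H_w(s,v)g_{s,v}(\theta_w),\qquad g_{s,v}(\theta)=\ln\frac{P_s(v)}{P^\theta_s(v)},$$
summed over $P_s(v)>0$. Each $g_{s,v}$ is integrable, because all of them are bounded below, $\eta>0$ and $J_\infty<\infty$. Replacing the counts by their means changes the sum by $O(k\sqrt{\ell'})=o(L)$ in expected absolute value. The law of large numbers then gives (ii).

*Case $\lambda=0$.* Write $\bar P=\mathbb E_\nu P^\theta$. Given $\mathbf H$, draw the $\theta_w$ independently as follows. If label $w$ has exactly one observation $(s,v)$, use the law $P^\theta_s(v)\nu(d\theta)/\bar P_s(v)$. Otherwise use $\nu$. Only $O(L)=o(k)$ labels are nonempty in expectation, so (i) holds.

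An empty label contributes zero to the log density. A single observation contributes $\ln(P_s(v)/\bar P_s(v))$. A label with $m\ge2$ observations contributes at most $mn_c\ln(1/t)$. The expected number of observations in labels of the last kind is $O(L^2/k)=o(L)$. Thus the log density is at most $(J_0+o(1))L$ in probability, which gives (ii).

**Conclusion.** Changing measure,
$$\mathbb E_{\Gamma'}[q\,\mathbb 1_{\rm(i)}]\ge T^{-\beta}\,\mathbb E_\Gamma[q\,\mathbb 1_{\rm(i)}\mathbb 1_{\rm(ii)}]\ge(c-o(1))T^{-\beta}.$$
So there is a deterministic $(\theta_w)\in F^k$, with constant $\phi$ and satisfying (i), under which $E$ has probability at least $cT^{-\beta}/2$. By Lemma 1 it is an instance in $\mathcal M^k$. In that instance $s_*$ has gap at least $\delta$, and on $E$ it is selected $T-O(L)$ times. Its expected number of selections is $\Omega(T^{1-\beta})$, contradicting goodness. ∎

## B Regret Analysis of Algorithm 1

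### B.1 Feasible Allocations Become Safe

Call $\hat P$ *accurate* if $\|\hat P-P\|_\infty\le L^{-1/5}$. For large $T$, accuracy implies $\hat s=s_*$.

**Lemma 3.** *Fix $\delta>0$ and an allocation $\eta$ with $\inf_{\nu\in\mathcal A}J_\lambda(\eta,\nu)>1$. Eventually along (3), $\eta$ is safe for every accurate $\hat P$.*

*Proof.* Suppose not. Along a subsequence there are accurate estimates and instances $(r_w,\theta_w)_w$ in which a fixed $b$ beats $s_*$ by at least $\delta$, but the test accepts with probability greater than $1/T$.

If $|kr_wP^{\theta_w}_{s_*}(v)-\hat P_{s_*}(v)|>2\epsilon$ for some $(w,v)$, Hoeffding's inequality bounds the probability of (A) by $2e^{-2L^2\epsilon^2}<1/T$. Hence $kr_w\to1$ and $P^{\theta_w}_{s_*}\to P_{s_*}$, uniformly in $w$.

By compactness, we may assume that $\frac1k\sum_w\delta_{\theta_w}$ converges weakly to some $\nu$, and that the common value of $\phi$ converges. Then $\nu$ is supported on $F$, has constant $\phi$, and satisfies $\mathbb E_\nu\mu_b(\theta)\ge\mu_*+\delta$. Thus $\nu\in\mathcal A$.

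The $H_w$ are independent with laws $\Pi_{\ell y_w}$, where $y_w=kr_w\,\eta P^{\theta_w}$. Conditioning on (B) produces a law at divergence $-\ln\Pr(\mathrm B)\le L$ from this product. By (4), its marginals $\rho_w$ satisfy
$$\frac1k\sum_wD(\rho_w\|\Pi_{\ell y_w})\le\ell. \tag{7}$$
We deduce $J_\lambda(\eta,\nu)\le1$, which is a contradiction.

*Case $0<\lambda<\infty$.* Put
$$\gamma_k=\frac1k\sum_w\delta_{\theta_w}\otimes\rho_w,\qquad\gamma_k'=\frac1k\sum_w\delta_{\theta_w}\otimes\Pi_{\ell y_w}.$$
Convexity and (7) give $D(\gamma_k\|\gamma_k')\le\ell$. By (B), the second marginal of $\gamma_k$ converges in total variation to $\Pi_{\lambda\eta P}$. So $(\gamma_k)$ is tight, and any limit point is a coupling allowed in (2). Also $\gamma'_k$ converges weakly to $\nu(d\theta)\Pi_{\lambda\eta P^\theta}(dH)$. Lower semicontinuity gives $J_\lambda\le1$.

*Cases $\lambda=0$ and $\lambda=\infty$.* Let $\ell x_w$ be the mean of $\rho_w$. By (6) and (7), $\frac1k\sum_wd(x_w\|y_w)\le1$.

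If $\lambda=0$, then (B) gives $\frac1k\sum_wx_w\to\eta P$, while $\frac1k\sum_wy_w\to\eta\,\mathbb E_\nu P^\theta$. Convexity and lower semicontinuity of $d$ give $J_0\le1$.

If $\lambda=\infty$, then (B) and Jensen's inequality give $\frac1k\sum_w\|x_w-\eta P\|_1\to0$. So the empirical law of $(x_w,y_w)$ converges weakly to the law of $(\eta P,\eta P^\theta)$ with $\theta\sim\nu$. Since $d$ is nonnegative and lower semicontinuous, $J_\infty\le1$. ∎

### B.2 Main Proof of Theorem 2

**Goodness.** On any instance, steps 1 and 2 use $O(k^2L^2)$ rounds in expectation. By safety, commitment to an intervention with gap at least $\delta$ contributes at most one expected selection. For every $\delta'\ge\delta$, the expected number of selections with gap at least $\delta'$ is therefore at most
$$O(k^2L^2)+1+|\mathcal I|\,(8L/\delta'^2+5)=T^{o(1)}. \tag{8}$$

**Inaccurate estimates.** Now run the algorithm on $\mathcal P^k$. Step 1 costs $o(L)$. By Hoeffding's inequality, and since $\ln k=o(L)$,
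$$\Pr(\hat s\ne s_*)\le e^{-\Omega(\sqrt{L\ln k})}=o(k^{-2}L^{-2}).$$
All nonzero gaps are at least $\delta$, and (8) holds conditionally on step 1. So this event contributes $o(1)$ regret.

The event that $\hat s=s_*$ but $\hat P$ is inaccurate has probability $O(e^{-2L^{1/10}})$. Its conditional regret is $O(L^2)$, so it also contributes $o(1)$.

**Accurate estimates.** Fix $\kappa>0$. Take a nearly optimal feasible allocation for $C_\lambda$ and add a small positive constant to every coordinate. By Lemma 2, the result $\eta^\circ$ can be chosen with
$$\mathrm{cost}(\eta^\circ)\le C_\lambda+\kappa,\qquad\inf_{\nu\in\mathcal A}J_\lambda(\eta^\circ,\nu)>1.$$
By Lemma 3 it is eventually safe. Empirical gaps converge uniformly over accurate estimates. Hence the chosen $\eta$ has cost at most $C_\lambda+\kappa+o(1)$, and in particular is bounded.

Condition (A) holds with probability tending to one, by Hoeffding's inequality and a union bound over $O(k)$ cells. For (B), we bound $\mathbb E\Xi$ uniformly over bounded $\eta$ and accurate $\hat P$.

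- If $\lambda=0$, Poisson variances give $\mathbb E\Xi=O(L^{-1/5})$.
- If $\lambda=\infty$, they give $\mathbb E\Xi=O(L^{-1/5}+\ell^{-1/2})$.
- Otherwise, the empirical law of the $H_w$ is at expected $\ell_1$ distance at most $k^{-1/2}\sum_H\Pi_{\ell\eta P}(H)^{1/2}=O(k^{-1/2})$ from $\Pi_{\ell\eta P}$. Since $\|\Pi_x-\Pi_y\|_1\le2\|x-y\|_1$, we get $\mathbb E\Xi=O(L^{-1/5})$.

In each case $\mathbb E\Xi=o(\epsilon)$, so the test rejects with probability $o(1)$. UCB1 then contributes $o(L)$ regret. The test itself costs $L\,\mathrm{cost}(\eta)$ in expectation. Letting $\kappa\to0$ proves part 1.

**Part 2.** For each large integer $i$, part 1 with $\delta=1/i$ gives $R_T\le(C_\lambda+1/i)L$ beyond some index of the sequence (3). Choose these indices increasing, and use $\delta=1/i$ from the $i$-th index until the next. The resulting policy is good by (8) and has $\limsup R_T/L\le C_\lambda$. Theorem 1 gives equality. ∎

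## C Proof of Theorem 3

Each of the 62 interventions other than $s_*$ and $\emptyset$ has gap at least $1/6$. It contributes at most $1/(2\Delta_s)\le3$ to $C_{\rm KL}$. Hence
$$0\le C_{\rm KL}-\frac{\Delta}{\mathrm{kl}(\frac12,\frac12+\Delta)}\le186,\qquad \mathrm{kl}(\tfrac12,\tfrac12+\Delta)=-\tfrac12\ln(1-4\Delta^2)\in\big[2\Delta^2,\tfrac{128}{63}\Delta^2\big]. \tag{9}$$

### C.1 Lower Bounds

Let $\theta_\pm$ give the two independent signs the common mean $\pm a$, leaving everything else unchanged. Both parameters lie in $F$, and $\phi$ imposes no restriction on this graph. Since $\mu_\emptyset(\theta_\pm)=(1+a^2)/2$, the uniform mixture $\nu$ of $\theta_+$ and $\theta_-$ is confusing whenever $a^2>2\Delta$.

**The constant $C_0$.** Under a nonempty intervention at most one sign is free, so $\mathbb E_\nu P^\theta_s=P_s$. Under $\emptyset$, the mixture has density $1+a^2\sigma_1\sigma_2$ with respect to $P_\emptyset$. Therefore
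$$J_0(\eta,\nu)=-\tfrac12\eta_\emptyset\ln(1-a^4).$$
Letting $a^2\downarrow2\Delta$ and using (9) gives $C_0\ge C_{\rm KL}-186$. As $C_{\rm KL}\ge63/(128\Delta)$, this is at least $(1-400\Delta)C_{\rm KL}$. It also gives $C_0\ge63/(128\Delta)\ge\psi/32$.

**Positive $\lambda$.** Take $a^2=3\Delta$ and $h=\operatorname{artanh}a$. Then $h^2\le\sinh^2h=a^2/(1-a^2)\le4\Delta$. Put $u=\sum_s\eta_s$, so that $\mathrm{cost}(\eta)\ge\Delta u$.

One free sign has likelihood ratio $e^{\pm h\sigma}/\cosh h$. Hence $J_\lambda\le J_\infty\le2u\ln\cosh h\le4\Delta u$, which gives $C_\lambda\ge1/4$.

For finite $\lambda>0$, draw $H\sim\Pi_{\lambda\eta P}$. Let $M$ be the number of free signs recorded in $H$, and $S$ their sum. Choose $\theta_\pm$ with probability $e^{\pm hS}/(2\cosh hS)$. By symmetry this is a coupling with marginal $\nu$. Its density with respect to the reference law in (2) is $(\cosh h)^M/\cosh hS$.

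We have $x^2/2-x^4/12\le\ln\cosh x\le x^2/2$, together with $\mathbb E[S^2\mid M]=M$ and $\mathbb E[S^4\mid M]\le3M^2$. Also $M$ is at most twice a $\mathrm{Poisson}(\lambda u)$ variable. Thus
$$\lambda J_\lambda\le\mathbb E[M\ln\cosh h-\ln\cosh hS]\le\frac{h^4}{4}\,\mathbb EM^2\le16\Delta^2(\lambda u+\lambda^2u^2).$$
Feasibility forces $\Delta u\ge\min\{1/(32\Delta),(32\lambda)^{-1/2}\}$. Together with $C_\lambda\ge1/4$, this gives $C_\lambda\ge\psi/32$.

### C.2 Upper Bounds

**Lemma 4.** *Let $S$ be the difference of independent Poisson variables with means $m(1+a)/2$ and $m(1-a)/2$, where $m\ge1$ and $|a|\le1$. For $0\le t\le1/16$,*
$$\ln\mathbb E\,e^{t(1-S^2/m)}\le-\tfrac12tma^2+4t^2.$$

*Proof.* Write $S=ma+G$, so that $S^2/m=ma^2+2aG+G^2/m$.

Since $e^z-1-z\le z^2$ for $|z|\le1$, we have $\ln\mathbb Ee^{-4taG}\le16t^2a^2m$.

Next, $\mathbb EG^2=m$ and $\mathbb EG^4=3m^2+m\le4m^2$. The inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ then gives $\ln\mathbb Ee^{2t(1-G^2/m)}\le8t^2$.

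By Cauchy–Schwarz, the quantity in the lemma is at most $-tma^2+8t^2ma^2+4t^2$. Finally $8t\le1/2$. ∎

If $\lambda<\Delta^2$, then (9) gives $C_\lambda\le C_{\rm KL}\le186+1/(2\Delta)\le400\psi$.

Suppose $\Delta^2\le\lambda<\infty$. Allocate
$$\eta_\emptyset=100(1+\lambda^{-1/2})/\Delta,\qquad\eta_s=1/(2\Delta_s^2)\quad\text{for }s\notin\{\emptyset,s_*\}.$$
The cost is at most $286+100\lambda^{-1/2}\le400\psi$. By Lemma 2(a,c), it remains to check mixtures $\nu\in\mathcal A$ with $\mathbb E_\nu\mu_\emptyset(\theta)>1/2+\Delta$.

For $\theta\in F$, the variable $X$ is uniform, since it is observed under $s_*$. Under $\emptyset$, the variables $Z_1$ and $Z_2$ are independent given $X$. Let $\omega(\theta)$ be the mass of $P^\theta_\emptyset$ outside the support of $P_\emptyset$, and put
$$a_{ix}(\theta)=2P_\emptyset^\theta(Z_i=x\mid X=x)-1.$$
Inside that support, $Y=1$ implies $\mathbb 1\{Z_1=X\}=\mathbb 1\{Z_2=X\}$. Therefore
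$$\mu_\emptyset(\theta)\le\omega+\frac13\sum_{x=1}^3\frac{1+a_{1x}a_{2x}}2\le\frac12+\omega+\frac1{12}\sum_{i,x}a_{ix}^2.$$

If $\mathbb E_\nu\omega\ge\Delta/2$, then $J_\lambda\ge J_0\ge-\eta_\emptyset\ln(1-\mathbb E_\nu\omega)\ge1$.

Otherwise, one of the six pairs $(i,x)$ has $\mathbb E_\nu a_{ix}^2\ge\Delta$. Among the observations in $H$ under $\emptyset$ with $X=x$, let $S$ be the number with $Z_i=x$ minus the number with $Z_i\ne x$. Under $\Pi_{\lambda\eta P^\theta}$, Lemma 4 applies with $a=a_{ix}(\theta)$ and $m=\lambda\eta_\emptyset/3\ge1$.

Under any coupling in (2), the function $f=t(1-S^2/m)$ has mean zero, because $H\sim\Pi_{\lambda\eta P}$. Apply (5) conditionally on $\theta$, with $t=\min\{1,\sqrt\lambda\}/16$. This gives
$$\lambda J_\lambda\ge\tfrac12tm\Delta-4t^2\ge\Big(\frac{100}{96}-\frac1{64}\Big)\lambda>\lambda.$$
So the allocation is feasible. Finally, $C_\infty\le C_1\le400$, which covers $\lambda=\infty$. ∎
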